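# On the Complexity of Linear GLexRSMs beyond Bounded Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized lexicographic ranking supermartingales (GLexRSMs) certify almost-sure termination of probabilistic programs under arbitrary integrable sampling distributions. For bounded-support distributions, the existence of a *linear* GLexRSM is known to be decidable in polynomial time. We study this problem for a fixed distribution of unbounded support, in linear programs with conjunctive guards and a given inductive linear invariant. Our first result is a dichotomy. If the distribution has a rational mean and its support contains an interval, the problem is in P when the mean excess is bounded in both tails, and coNP-hard otherwise. We then show that the hard side has several levels. The problem is coNP-complete for Weibull distributions of shape $1/2,1/3,\dots$, complete for the universal theory of the reals for Pareto distributions of index $2,3,\dots$, and undecidable for an explicit discrete distribution with all moments finite.

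## 1 Introduction

Automated proofs of almost-sure (a.s.) termination usually search for a ranking supermartingale within a linear template [7]. Lexicographic templates [1] handle nested loops. The GLexRSMs of Chatterjee, Goharshady, Novotný, Zárevúcky and Žikelić [8] also let a component become negative once it is no longer in use. Their soundness rests on *expected leftward non-negativity* (EXP-NNEG): a component must have a non-negative integral over those successor states in which it goes out of use.

This condition differs from the other constraints of template synthesis. For a linear template, those involve only the *mean* of a sampling distribution. EXP-NNEG integrates the distribution over a set cut out by the guards of the program.

Let LinGLexPP be the problem of deciding whether a linear program has a linear GLexRSM. It is shown in [8] that under bounded support the integral can be absorbed into an additive constant, so the problem is in P. For unbounded support, [8] gives a sufficient condition for a *piecewise* linear certificate. We ask what happens to LinGLexPP itself. Is it still decidable, and at what cost?

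```
(a) while y ≥ 0 do                (b) while y ≥ 0 do
      z := sample(d);                   z := sample(d);
      if y ≥ 0 and z ≤ y                if y ≥ 0 and 3z ≤ 2y
        then y := y − z                   then y := y − z
        else halt fi                      else halt fi
    od                                od
```
*Fig. 1. Motivating examples.*

Consider the programs in Figure 1 with three distributions of mean 2: exponential, Weibull of shape $1/2$, and Pareto of index 2. With the first, both programs have a linear GLexRSM. With the second, only (b) has one. With the third, neither does (Example 1).

The relevant quantity is the *mean excess* $e(t)=\mathbb E[\xi-t\mid \xi>t]$ of the sample $\xi$. We say that a distribution has *bounded overshoot* if its mean excess is bounded in both tails.

*Contribution: A Dichotomy.* Throughout, guards are conjunctions and invariants are inductive. For distributions with rational mean and bounded overshoot, LinGLexPP is in P (Theorem 1). For every distribution of unbounded overshoot whose support contains an interval or an infinite arithmetic progression of rationals, it is coNP-hard (Theorem 2).

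*Contribution: Exact Complexity for Heavy Tails.*

1. For Weibull distributions of shape $1/k$ with integer $k\ge2$, LinGLexPP is **coNP-complete**. It is in P when the out-degree of locations is bounded, and the algorithm evaluates no integrals (Theorem 3).
2. For Pareto distributions of integer index $\alpha\geq2$, it is **$\forall\mathbb R$-complete** (Theorem 4).
3. For the law of $\pm(N+1/N)$ with $\mathbb P[N=n]\propto2^{-\sqrt n}$, $n\ge 2$, it is **undecidable** (Theorem 5).

Thus a synthesis problem in which the program, the invariant and the template are all linear can encode real algebra, and even Hilbert's tenth problem. These lower bounds concern the existence of a linear certificate. They say nothing about the hardness of termination itself, since all programs in our reductions terminate a.s.

*Related work.* Greedy synthesis of lexicographic certificates is due to [2] and was carried over to probabilistic programs in [1, 8]. Our Lemma 1 is that argument. Ben-Amram and Genaim [4, 5] determined the complexity of lexicographic linear ranking for non-probabilistic loops, where hardness comes from integer variables or from a bound on the dimension. Here the variables are real and the dimension is unrestricted.

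The closest later work is by Takisaka, Zhang, Wang and Liu [14]. They show that EXP-NNEG can be dropped from linear certificates without losing soundness, provided that the distributions are *well-behaved*. This light-tail condition covers bounded and normal distributions. The approach is extended to polynomial templates and $\omega$-regular properties in [13]. Bounded overshoot plays the role of well-behavedness, and for well-behaved distributions the termination guarantee of Theorem 1 already follows from [14]. Theorem 1 adds that the linear GLexRSM problem is decided exactly, and it is the easy part of our classification. To our knowledge, the complexity of LinGLexPP for heavier tails has not been studied.

*Paper organization.* Section 2 fixes the model. Section 3 separates the linear constraints from the integral and proves the polynomial upper bound. Section 4 gives the program scheme behind all lower bounds. Sections 5–7 treat the three heavy-tailed cases. Four technical proofs are in the appendix.

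## 2 Preliminaries

We write $\mathbb E[Y;A]$ for $\mathbb E[Y\cdot\mathbb I(A)]$. A *polyhedron* is defined by a conjunction of strict or non-strict linear inequalities. We use standard facts on polyhedra and linear programming [12]. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ consists of their complements.

All distributions are integrable. For a sample $\xi$ with mean $\mu$, put
$$B(\xi)=\sup\{e(t): t\ge\mu,\ \mathbb P[\xi>t]>0\},\qquad \sup\emptyset=0.$$
The distribution has *bounded overshoot* if $B(\xi)$ and $B(-\xi)$ are finite. Examples are all bounded-support distributions and the normal, exponential, Laplace, Poisson and geometric ones.

Programs are linear probabilistic control flow graphs, as in [8]. A state $(\ell,\mathbf x)$ consists of a location and a real vector. Each transition has a polyhedral guard and does one of the following:

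- it moves to a target location with at most one affine assignment;
- it moves to a target location and assigns to one variable a nondeterministic value from a bounded interval;
- it moves to a target location with a *sampling* assignment $x_i:=u(\mathbf x)+a\xi$, where $u$ is affine and $\xi$ is a fresh sample;
- it branches to one of two locations with fixed probabilities and no update.

All constants are rational and written in binary. Let $\Delta$ be the set of transitions whose source is not the terminal location $\ell_{out}$.

An invariant $I$ assigns a rational polyhedron to each location. We take it as a promise that $I$ is *inductive*: every successor of a state in $I$ is in $I$, with samples ranging over the closed support. Our lower bounds use the invariant *true*. For a transition $\tau$ with source $\ell$, let $P_\tau$ be the intersection of $I(\ell)$ with the guard of $\tau$.

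A *linear map* $\eta$ assigns to each location an affine function with real coefficients. For $T\subseteq\Delta$, let $\mathrm{Ex}(T)$ be the set of states in which no transition of $T$ is enabled.

**Definition 1 (Component).** A linear map $\eta$ is a *$T$-component* if for each $\tau\in T$ with source $\ell$ and each $\mathbf x\in P_\tau$, the successor $s'$ of $s=(\ell,\mathbf x)$ under $\tau$ satisfies:

- (C1) $\eta(s)\ge0$;
- (C2) $\mathbb E[\eta(s')]\le\eta(s)$;
- (C3) $\mathbb E[\eta(s');\,s'\in \mathrm{Ex}(T)]\ge0$.

It *ranks* $\tau$ if $\mathbb E[\eta(s')]\le\eta(s)-1$ for all $\mathbf x\in P_\tau$. For a nondeterministic assignment, the conditions must hold for every choice of the value.

A *LinGLexRSM map* of dimension $n$ consists of sets $\Delta=T_1\supseteq\dots\supseteq T_{n+1}=\emptyset$ and, for each $j\le n$, a $T_j$-component that ranks all of $T_j\setminus T_{j+1}$. This is [8, Definition 3], with $T_j$ the transitions of level at least $j$. Condition (C3) is EXP-NNEG. Such a map proves a.s. termination [8, Theorem 2].

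For a fixed finite set $\mathcal D$ of distributions, $\mathrm{LinGLexPP}[\mathcal D]$ asks whether a given program that samples from $\mathcal D$, with a given invariant, has a LinGLexRSM map. We write $\mathrm{LinGLexPP}[d]$ when $\mathcal D=\{d\}$.

## 3 Distributions of Bounded Overshoot

Let $R(T)$ be the set of transitions in $T$ that are ranked by some $T$-component. Inductiveness gives the following fact, which we use repeatedly.

> ($\star$) If $\eta$ satisfies (C1) for all of $T$, then $\eta(s')\ge0$ for every successor $s'\notin\mathrm{Ex}(T)$ of a state in $I$.

**Lemma 1.** *A LinGLexRSM map exists if and only if $R(T)\neq\emptyset$ for every non-empty $T\subseteq\Delta$. In that case the sets $T_1=\Delta$, $T_{j+1}=T_j\setminus R(T_j)$ yield one of minimal dimension.*

*Proof.* A $T$-component is a $T'$-component for each $T'\subseteq T$, because the additional successors in (C3) contribute non-negatively by ($\star$). Sums of $T$-components are $T$-components, so a single one ranks all of $R(T)$. This proves the "if" direction.

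Conversely, take a LinGLexRSM map with sets $T'_j$. Given $T\ne\emptyset$, let $j$ be largest with $T\subseteq T'_j$. The $j$-th component shows that $R(T)\supseteq T\setminus T'_{j+1}\neq\emptyset$. The same argument gives $T_j\subseteq T_j'$ by induction, which proves minimality. ∎

Call $\eta$ a *weak $T$-component* if it satisfies Definition 1 with (C3) replaced, at sampling transitions only, by $\mathbb E[\eta(s')]\ge0$. This is the condition W-EXP-NNEG of [8]. By ($\star$), every $T$-component is a weak one. The next lemma is proved in Appendix A.

**Lemma 2.** *Suppose that the means are rational. The weak $T$-components form a polyhedral cone $W_T$. It is the projection of the solution set of a rational linear system computable in polynomial time. The members of $W_T$ that rank a given transition have a description of the same kind.*

Fix a weak $T$-component $\eta$ and a sampling transition $\tau\in T$. For $\mathbf x\in P_\tau$, write
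$$\eta(s')=m(\mathbf x)-c\,\xi .$$
Here $m$ is affine, and both $m$ and $c=c_\tau(\eta)$ depend linearly on $\eta$. Let $J(\mathbf x)$ be the *exit set*, that is, the set of sample values for which $s'\in\mathrm{Ex}(T)$. By ($\star$),
$$J(\mathbf x)\text{ contains every }z\text{ in the support with }m(\mathbf x)-cz<0.\tag{1}$$

We call $\eta$ *repairable at $\tau$* if there is $K\geq0$ with
$$\mathbb E[m(\mathbf x)-c\xi+K;\ \xi\in J(\mathbf x)]\ge0\quad\text{for all }\mathbf x\in P_\tau.$$
It is *repairable* if this holds at every sampling transition of $T$. In that case $\eta+K$ is a $T$-component for large $K$. Hence $R(T)$ is exactly the set of transitions in $T$ ranked by repairable weak $T$-components.

**Lemma 3.** *A weak component is repairable at $\tau$ in each of these cases: $c=0$; $c>0$ and $B(\xi)<\infty$; $c<0$ and $B(-\xi)<\infty$.*

*Proof.* Let $Y=m(\mathbf x)-c\xi$, so that $\mathbb E[Y]\ge0$. If $c=0$, then $Y\geq0$. If $c>0$, then $Y<0$ means $\xi>t$, where $t=m(\mathbf x)/c\ge\mu$. For $K=cB(\xi)$, (1) gives
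$$\mathbb E[Y+K;\ \xi\in J(\mathbf x)]\ \ge\ \mathbb E[Y+K;\ Y<0]\ \ge\ 0 .$$
The case $c<0$ is symmetric. ∎

**Theorem 1.** *If every distribution in $\mathcal D$ has rational mean and bounded overshoot, then $\mathrm{LinGLexPP}[\mathcal D]$ is in P. When a LinGLexRSM map exists, one of minimal dimension can be computed in polynomial time.*

*Proof.* By Lemma 3, every weak component is repairable, with a constant computable from fixed rational bounds on the overshoots. So $R(T)$ and a component ranking it are found by linear programming (Lemma 2). Apply Lemma 1. ∎

## 4 A Program Scheme for Lower Bounds

Let $\xi$ be unbounded above, and fix an integer $b\le\mu-2$. A *guard system* is a list of non-empty rational polyhedra $Q_1,\dots,Q_r$ in variables $(y,\mathbf x,z)$ such that, for some $z_0\le 0$,
$$Q_i\subseteq\{y\ge0,\ z\le y\}\ \text{ for all } i,\qquad Q_1\supseteq\{y\ge0,\ z\le z_0\}.$$
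In our constructions, empty polyhedra are discarded without mention.

The program of a guard system has locations $\ell_0,\ell_1,\ell_{out}$, the invariant *true*, and these transitions:

- $\tau_0$ from $\ell_0$ to $\ell_1$, with guard $y\ge0$ and update $z:=\xi$;
- $\tau_i$ from $\ell_1$ to $\ell_0$, with guard $Q_i$ and update $y:=y-z+b$, for $1\le i\le r$;
- any update-free transitions to $\ell_{out}$ that prevent deadlock, for instance with guard *true*.

For $y\ge0$, let $J(y,\mathbf x)=\{z:(y,\mathbf x,z)\notin\bigcup_iQ_i\}$. This set contains $(y,\infty)$, so it has positive probability. Define
$$\Lambda=\sup_{y\ge0,\ \mathbf x}\ \mathbb E[\xi-y\mid\xi\in J(y,\mathbf x)].$$

**Lemma 4.** *The program has a LinGLexRSM map if and only if $\Lambda<\infty$.*

*Proof.* Suppose that $\Lambda<\infty$. Let the first component be $0$ at $\ell_{out}$ and $1$ elsewhere. It ranks the transitions to $\ell_{out}$. For $K\ge\max\{\Lambda,\mu,\mu-b\}$, let the second component be $y-\mu+1+K$ at $\ell_0$ and $y-z+K$ at $\ell_1$.

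Put $T=\{\tau_0,\dots,\tau_r\}$. The second component is non-negative on the guards of $T$ and ranks all of $T$. After $\tau_i$ with $i\ge1$, its value is $y-z+b-\mu+1+K\ge0$. At $\tau_0$, (C3) holds because $K\ge\Lambda$.

Now suppose that $\Lambda=\infty$, and let $\eta$ be any $T$-component. At $\ell_0$ it is non-negative on the half-space $y\ge0$, so it equals $Ay+a_0$ with $A\ge0$. Condition (C2) for $\tau_0$ holds for all $\mathbf x$ and all $y\geq 0$. So at $\ell_1$ the map equals $A'y-cz+a_1$ with $A'\le A$. Condition (C2) for $\tau_1$ gives
$$A(y-z+b)+a_0\le A'y-cz+a_1\qquad\text{for all } y\ge0,\ z\le z_0.$$
Hence $A'=A$ and $c\ge A$. Condition (C3) for $\tau_0$ now yields
$$0\le Ay+a_1-c\,\mathbb E[\xi\mid \xi\in J(y,\mathbf x)]\le a_1-c\,\mathbb E[\xi-y\mid \xi\in J(y,\mathbf x)].$$
Since $\Lambda=\infty$, we get $c=A=0$. Then (C2) gives $a_1\le a_0\le a_1$, so $\eta$ ranks nothing in $T$. By Lemma 1, no LinGLexRSM map exists. ∎

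**Theorem 2.** *Suppose that $d$ does not have bounded overshoot, and that its support contains a non-degenerate interval or an infinite arithmetic progression of rationals. Then $\mathrm{LinGLexPP}[d]$ is coNP-hard.*

*Proof.* Replacing $\xi$ by $-\xi$ if needed, assume that $B(\xi)=\infty$. Then $\xi$ is unbounded above and $e$ is locally bounded, so $\limsup_{t\to\infty}e(t)=\infty$.

Take a 3-CNF formula with $k$ clauses. Choose disjoint open intervals $H_1,\dots,H_k$ of positive probability, with rational endpoints of $O(\log k)$ bits. Choose integers $z_0\le0\le y_0$ such that $(z_0,y_0)$ contains them all. The guards are:

- $\{y\ge0,\ z\le z_0\}$;
- $\{y\ge y_0,\ z\in H,\ z\le y\}$, for each maximal interval $H$ of $(z_0,\infty)\setminus\bigcup_iH_i$;
- $\{y\ge y_0,\ z\in H_i,\ x_j\ge1\}$, whenever clause $i$ contains variable $j$ positively;
- $\{y\ge y_0,\ z\in H_i,\ x_j\le0\}$, whenever it contains variable $j$ negatively.

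If $\mathbf x$ is a satisfying 0/1 assignment, then $J(y,\mathbf x)=(y,\infty)$ for all $y\ge y_0$. Thus $\Lambda=\infty$. If the formula is unsatisfiable, then every $J(y,\mathbf x)$ contains some $H_i$. Thus $\Lambda\le\mathbb E|\xi|/\min_i\mathbb P[\xi\in H_i]<\infty$. Apply Lemma 4. ∎

Unless P = NP, bounded overshoot is therefore the exact boundary of tractability among distributions with rational mean and such a support.

**Example 1.** The programs in Figure 1 are instances of the scheme with $b=0$ and the single guard $\{y\ge0,\ z\le\theta y\}$. Here $\theta=1$ in (a) and $\theta=2/3$ in (b). Hence
$$\Lambda=\sup_{y\geq0}\big(e(\theta y)-(1-\theta)y\big).$$
For the exponential, Weibull and Pareto distributions of the introduction, and $t\geq 1$, the mean excess is $2$, $2\sqrt t+2$ and $t$, respectively. Lemma 4 gives the claims made there.

## 5 Weibull Distributions

Call $d$ *stretched* if it is concentrated on $(0,\infty)$, has a positive non-increasing density $f$ there, and satisfies, as $t\to\infty$,
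$$e(t)\to\infty,\qquad \mathbb E[(\xi-t)^+]=O(f(\lambda t))\ \text{ for each }\lambda\in(0,1).\tag{2}$$
The Weibull distribution $\mathbb P[\xi>t]=\exp(-t^\beta)$ with $0<\beta<1$ is stretched, since $f(t)=\beta t^{\beta-1}\exp(-t^\beta)$ and $e(t)\sim t^{1-\beta}/\beta$. For $\beta=1/k$ its mean is $k!$.

For such a distribution, even a short exit interval below $\lambda t$ outweighs the whole tail beyond $t$. So repair can fail only if the guards cover almost all of $[0,t]$ for arbitrarily large $t$. We now turn this into a polyhedral condition.

Fix $T$ and a sampling transition $\tau\in T$, and suppose that $r$ transitions of $T$ leave its target. Let $G_i$ be the polyhedron of pairs $(\mathbf x,z)$ with $\mathbf x\in P_\tau$ for which the sample value $z$ enables the $i$-th of them.

A *chain* is a sequence $\pi=(i_1,\dots,i_k)$ of indices with $1\le k\le r$. Let $Z_\pi$ be the polyhedron of all $w=(\mathbf x,a_1,b_1,\dots,a_k,b_k)$ with
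$$0\le a_1\le b_1\le\dots\le a_k\le b_k,\qquad(\mathbf x,a_j),(\mathbf x,b_j)\in G_{i_j}\ \text{ for all } j.$$
By convexity, the intervals $[a_j,b_j]$ are disjoint from $J(\mathbf x)$. Put
$$\mathrm{top}(w)=b_k,\qquad \mathrm{gap}(w)=b_k-\sum_j(b_j-a_j).$$

**Definition 2 (Covering ray).** A *covering ray* for $\tau$ is a half-line in the closure of a non-empty $Z_\pi$ along which gap is identically $0$ and top has slope $1$. For a linear map $\eta$, let $\sigma(\eta)$ be the slope of $m(\mathbf x)-c\cdot\mathrm{top}(w)$ along the ray.

The function $\sigma$ is linear. It is non-negative on $W_T$, because (1) gives $m(\mathbf x)-cb_k\ge0$ on $Z_\pi$. The following lemma is proved in Appendix B.

**Lemma 5.** *Let $d$ be stretched. A weak $T$-component $\eta$ fails to be repairable at $\tau$ if and only if $c_\tau(\eta)>0$ and $\sigma(\eta)=0$ for some covering ray for $\tau$.*

**Theorem 3.** *If $d$ is stretched and has rational mean, then $\mathrm{LinGLexPP}[d]$ is coNP-complete. An instance of size $n$ in which at most $r$ transitions leave each location can be decided in time $r^{O(r)}n^{O(1)}$.*

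*Proof.* Hardness is Theorem 2. For the upper bounds we compute $R(T)$ by a procedure in the spirit of facial reduction [6]. Start with $W=W_T$ and repeat:

1. Compute a rational point $\eta^*$ in the relative interior of $W$.
2. Look for a sampling transition $\tau\in T$ with $c_\tau(\eta^*)>0$ and a chain that has a covering ray with $\sigma(\eta^*)=0$.
3. If these exist, replace $W$ by $W\cap\{c_\tau\le0\}$. Otherwise stop.

Each transition is used at most once, so there are at most $|T|+1$ rounds. Step 1 takes polynomial time: project a relative interior point of the system from Lemma 2 with the added constraints.

For a given chain, step 2 amounts to three linear feasibility tests. The polyhedron $Z_\pi$ must be non-empty. Its closure must contain a point with gap $0$. Its closure must also have a recession direction along which gap, top and $m-c\cdot\mathrm{top}$ have slopes $0$, $1$ and $0$.

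The cone $W$ always contains every repairable weak $T$-component. Indeed, the function $\sigma$ found in step 2 is non-negative on $W$ and vanishes at a relative interior point, so it vanishes on all of $W$. By Lemma 5, no member of $W$ with $c_\tau>0$ is repairable.

When the procedure stops, $\eta^*$ is repairable by Lemma 5. Suppose that some $\eta\in W$ ranks a transition of $T$. Then $\eta^*-\varepsilon\eta\in W$ for small $\varepsilon>0$, so $\eta^*/\varepsilon$ ranks that transition too. Hence $R(T)$ consists of the transitions in $T$ ranked by members of the final cone $W$. Enumerating all chains in step 2 and applying Lemma 1 gives the time bound.

To certify a negative answer, guess a non-empty $T$ and the successive choices in step 2. Check these choices, and check that no member of the resulting cone ranks a transition of $T$. This takes polynomial time, and some guess succeeds exactly when $R(T)=\emptyset$ for some $T\neq\emptyset$. ∎

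The procedure uses only the mean of $d$. So all stretched distributions with the same rational mean admit linear certificates for exactly the same programs and invariants.

## 6 Pareto Distributions

The Pareto distribution of index $\alpha>1$ has $\mathbb P[\xi>t]=t^{-\alpha}$ for $t\ge1$. An exit interval $(\lambda t,\lambda't)$ now has weight comparable to that of the tail beyond $t$. As a result, EXP-NNEG becomes a nonlinear inequality between the endpoints.

**Theorem 4.** *Let $d$ be Pareto of index $\alpha$. For rational $\alpha>1$, $\mathrm{LinGLexPP}[d]$ is in $\forall\mathbb R$. For integer $\alpha\ge2$, it is $\forall\mathbb R$-complete.*

Membership is proved in Appendix D. For hardness we use a theorem of Ouaknine and Worrell [10, Theorem 7]: *it is $\forall\mathbb R$-hard to decide whether a rational polynomial $p$ of degree at most 4 is non-negative on $[0,1]^n$.*

We first replace $p$ by a sum of powers of affine functions. Let
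$$X_\rho=\{(x_0,\dots,x_n):0\le x_i\le x_0\le\rho\text{ for all }i\}.$$
The following lemma is proved in Appendix C.

**Lemma 6.** *Fix an integer $\alpha\ge2$. From $p$ one can compute in polynomial time an expression*
$$\Psi(\mathbf x)=\sum_{k=1}^N\omega_k\,\zeta_k(\mathbf x)^{-\alpha},$$
*where each $\omega_k$ is a non-zero rational and each $\zeta_k$ is $1$ plus a sum of at most five variables, with the following property. For every $0<\rho\le1/(10\alpha+50)$, we have $\Psi\ge0$ on $X_\rho$ if and only if $p\ge0$ on $[0,1]^n$.*

*Proof of hardness in Theorem 4.* We construct exit sets over which the integral of $y-\xi$ is exactly a positive multiple of $\Psi$.

*Change of variable.* Let $\alpha'=\alpha/(\alpha-1)\le 2$ and $\Phi(u)=u^\alpha-\alpha'u^{\alpha-1}$. Put $\nu(E)=\int_E\Phi'(u)\,du$. Substituting $u=y/\xi$ shows that, for $y\ge4$ and $E\subseteq(0,4]$,
$$\mathbb E[y-\xi;\ y/\xi\in E]=y^{1-\alpha}\,\nu(E).\tag{3}$$
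The polynomial $\Phi$ is increasing on $[1,\infty)$, with $\Phi(1)=-1/(\alpha-1)$ and $\Phi(0)=\Phi(\alpha')=0$.

*Slots.* Fix a rational $\delta\in(0,1]$ with $\nu([3,3+\delta])<1/(\alpha-1)$. Put $L=2^{\alpha-1}$. Cut $[3,3+\delta]$ into $(N+1)L$ slots of equal length $h$, and group them into consecutive blocks $k=0,\dots,N$. Let $u_{k,j}$, for $0\le j<L$, be the midpoints of the slots in block $k$, in increasing order.

Put $\zeta_0=1$ and $\rho=\min\{h/80,\ 1/(10\alpha+50)\}$. Then $1\le\zeta_k\le1+h/16$ on $X_\rho$. For widths $w_k\in(0,h/4]$ chosen below, define
$$A_{k,j}(\mathbf x)=\Big(\frac{u_{k,j}}{\zeta_k(\mathbf x)},\ \frac{u_{k,j}+w_k}{\zeta_k(\mathbf x)}\Big).$$
This interval stays within distance $h/4$ of $u_{k,j}$, so it lies strictly inside its slot.

*Isolating one power.* Let $\chi_j=(-1)^{\alpha-1-s(j)}$, where $s(j)$ is the binary digit sum of $j$. This is Prouhet's classical sign pattern. The sum $\sum_j\chi_j\nu(A_{k,j})$ is the iterated forward difference of $u\mapsto\Phi(u/\zeta_k)$ with the $\alpha$ steps $w_k,h,2h,\dots,2^{\alpha-2}h$. Since $\Phi$ is monic of degree $\alpha$,
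$$\sum_{j<L}\chi_j\,\nu(A_{k,j}(\mathbf x))=\gamma\,w_k\,\zeta_k(\mathbf x)^{-\alpha},\qquad \gamma=\alpha!\,h^{\alpha-1}2^{(\alpha-1)(\alpha-2)/2}.\tag{4}$$

*Realizing signs.* Put $\varepsilon_0=-1$ and $\varepsilon_k=\operatorname{sign}\omega_k$ for $k\geq 1$. Call slot $(k,j)$ positive or negative according to the sign of $\varepsilon_k\chi_j$. For $\beta\in(1,\alpha']$, let $E(\mathbf x)$ be the union of:

- the interval $(0,\beta)$;
- the interval $A_{k,j}(\mathbf x)$ for each positive slot;
- each negative slot with its interval $A_{k,j}(\mathbf x)$ removed.

Let $\nu_-$ be the total $\nu$-mass of the negative slots. It is a rational number in $(0,1/(\alpha-1))$. By (4),
$$\nu(E(\mathbf x))=\Phi(\beta)+\nu_--\gamma w_0+\sum_{k=1}^N\varepsilon_k\gamma w_k\,\zeta_k(\mathbf x)^{-\alpha}.$$
Bisection on $[1,\alpha']$ finds, in polynomial time, a rational $\beta$ with $0<\Phi(\beta)+\nu_-\le\gamma h/4$. Set $w_0=(\Phi(\beta)+\nu_-)/\gamma$. For $k\geq 1$, set $w_k=\kappa|\omega_k|/\gamma$, where $\kappa=\gamma h/(4\max_k|\omega_k|)$. Then
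$$\nu(E(\mathbf x))=\kappa\,\Psi(\mathbf x)\quad\text{on }X_\rho.\tag{5}$$

*The guards.* Use program variables $y$, $z$ and $\mathbf v=(v_0,\dots,v_n)$. Let $P=\{y\ge4,\ 0\le v_i\le v_0\le\rho y\}$, and write $\mathbf x=\mathbf v/y$ on $P$. Take $Q_1=\{y\ge0,z\le0\}$. Let the remaining guards cover exactly the set
$$\{(y,\mathbf v)\in P,\ z>0,\ y/z\notin E(\mathbf x)\}.$$
For fixed $(y,\mathbf v)$, this is a union of $O(N)$ intervals of $z$, all below $y$. Their endpoints occur in a fixed order. Each endpoint is a rational multiple of $y$ or of $y\,\zeta_k(\mathbf v/y)$, hence linear in $(y,\mathbf v)$. So we obtain a guard system of polynomial size.

*Correctness.* Outside $P$ we have $J=(0,\infty)$, which contributes at most $\mu$ to $\Lambda$. On $P$, (3) and (5) give
$$\mathbb E[\xi-y;\ \xi\in J]=-\kappa\,y^{1-\alpha}\Psi(\mathbf x),\qquad\mathbb P[\xi\in J]\le(4/y)^\alpha.$$
If $\Psi\ge0$ on $X_\rho$, then $\Lambda\le\mu$. If $\Psi(\mathbf x)<0$ for some $\mathbf x\in X_\rho$, then along $\mathbf v=y\mathbf x$ the conditional expectation is at least $\kappa|\Psi(\mathbf x)|\,y/4^\alpha$, so $\Lambda=\infty$. Lemmas 4 and 6 complete the proof. ∎

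## 7 An Undecidable Case

For a discrete distribution, an exit interval that contains no atom has no effect on EXP-NNEG. This lets the guards test whether a real variable belongs to the support.

Let $d_*$ be the law of $\pm(N+1/N)$, where the sign is fair and independent of $N$, and $\mathbb P[N=n]$ is proportional to $2^{-\sqrt n}$ for integers $n\ge2$. It has rational atoms, mean $0$, and finite moments of all orders.

**Theorem 5.** *$\mathrm{LinGLexPP}[d_*]$ is undecidable.*

*Proof.* Let $s_n=n+1/n$ and $S=\{s_n:n\ge2\}$. The distance between consecutive points of $S$ lies in $[5/6,1)$. We reduce from solvability of Diophantine equations over the natural numbers, which is undecidable [9].

*Normal form.* Introduce unknowns for subterms, and use $2ab=(a+b)^2-a^2-b^2$. This leaves only linear equations and equations $l=k^2$. Now shift all unknowns by 2 and use $(k+2)^2+(k+2)=k^2+5k+6$. We obtain a system over the integers $\ge2$ whose equations are linear or of the form $n''=n^2+n$.

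With a new unknown $n'=n+1$, the latter equation is equivalent to $1/n''=1/n-1/n'$. The system is now linear in the unknowns and their reciprocals.

*Encoding in $S$.* We have $2s_n-s_{2n}=3/(2n)\le3/4$, and an interval of length $3/4$ contains at most one point of $S$. So $v,v'\in S$ satisfy $0\le2v-v'\le3/4$ exactly when $(v,v')=(s_n,s_{2n})$ for some $n\geq 2$. In that case
$$\tfrac1n=\tfrac23(2v-v'),\qquad n=v-\tfrac23(2v-v').$$
Represent each unknown by such a pair. This gives a rational polyhedron $P_0\subseteq[5/2,\infty)^k$ that meets $S^k$ if and only if the equation is solvable.

*The guards.* For $v\ge5/2$, let $O(v)=\{z:0<|z-v|\le1/2\}$. By the spacing of $S$, the set $O(v)$ contains no atom of $d_*$ if and only if $v\in S$. Let
$$P=\{(y,\mathbf v):\mathbf v\in P_0,\ y\ge2v_i+1\text{ for all }i\}.$$
Take $Q_1=\{y\ge0,z\le0\}$. Add finitely many polyhedra whose union is
$$\Big\{(y,\mathbf v)\in P,\ z\le y,\ z\notin\bigcup_iO(v_i)\Big\}.$$
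Outside $P$ we have $J=(0,\infty)$, which contributes a bounded amount to $\Lambda$. On $P$ we have $J=(y,\infty)\cup\bigcup_iO(v_i)$.

*Correctness.* Suppose that $\mathbf v\in P_0\cap S^k$. Then $\mathbb E[\xi-y\mid\xi\in J]=e(y)$ for all large $y$. This tends to infinity, because $\mathbb P[N=n+1]/\mathbb P[N=n]\to1$. So $\Lambda=\infty$.

Suppose instead that $P_0\cap S^k=\emptyset$. For each $(y,\mathbf v)\in P$, the set $J$ then contains an atom $s_n\le y/2$. Therefore
$$\mathbb E[\xi-y\mid\xi\in J]\le\frac{\mathbb E[(\xi-y)^+]}{\mathbb P[\xi=s_n]}=O\big(y^2\,2^{\sqrt{y/2}-\sqrt y}\big),$$
uniformly in $\mathbf v$. So $\Lambda<\infty$.

By Lemma 4, a LinGLexRSM map exists exactly when the equation has no solution. ∎

## 8 Conclusion

The complexity of finding a linear GLexRSM depends on the sampling distribution and ranges from polynomial time to undecidable. Under the stated conditions on the mean and the support, and unless P = NP, the tractable distributions are those of bounded overshoot. The exact complexity remains open for log-normal distributions and for Pareto distributions of non-integer index. Both are coNP-hard by Theorem 2.

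# Appendix

## A Proof of Lemma 2

Assume (C1) for all of $T$. We first restate (C3) at the transitions that do not sample.

At a transition that neither samples nor branches, ($\star$) shows that (C3) is equivalent to $\eta(s')\ge0$ for all successors.

At a branching transition, let $g_1(\mathbf x)$ and $g_2(\mathbf x)$ be the values of $\eta$ at the two successors, and let $p_1,p_2$ be their probabilities. We claim that (C3) is equivalent to the following two conditions:

- $p_1g_1+p_2g_2\ge0$ on $P_\tau$;
- for $i=1,2$, we have $g_i\ge0$ on $P_\tau\cap G$ for each guard $G$ of a transition of $T$ leaving the *other* successor location.

These imply (C3). The first covers the case in which both successors lie in $\mathrm{Ex}(T)$, and the second covers the case in which exactly one does.

Conversely, (C3) and ($\star$) give the first condition. In the second, the other successor lies outside $\mathrm{Ex}(T)$. So $g_i\geq0$ follows from (C3) if successor $i$ lies in $\mathrm{Ex}(T)$, and from ($\star$) otherwise.

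We now have polynomially many conditions. Each says that an affine function, with coefficients linear in $\eta$, is non-negative on a rational polyhedron. Ranking a transition says that one such function is at least 1. Discard the conditions whose polyhedra are empty, replace the other polyhedra by their closures, and apply Farkas' lemma. ∎

## B Proof of Lemma 5

Since $\xi\geq0$, we have $B(-\xi)\le\mu$. By Lemma 3, we may assume that $c>0$. Put $t(\mathbf x)=m(\mathbf x)/c\ge\mu$. By (1), $J(\mathbf x)\supseteq(t(\mathbf x),\infty)$. Repairability at $\tau$ means that $\mathbb E[\xi-t(\mathbf x)\mid\xi\in J(\mathbf x)]$ is bounded above on $P_\tau$. Note that $e$ is continuous. We write $|\cdot|$ for Lebesgue measure.

*A covering ray with $\sigma(\eta)=0$ prevents repair.* Along such a ray, $t-\mathrm{top}$ is a constant $D$. Given $K\ge0$, choose a point $w^*$ on the ray with $e(\mathrm{top}(w^*))>D+K$.

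Take $w\in Z_\pi$, and write $t=t(\mathbf x)$ and $b=\mathrm{top}(w)\le t$. The set $J(\mathbf x)\cap[0,b]$ has measure at most $\mathrm{gap}(w)$. The function $z\mapsto t-z+K$ is non-negative for $z\le t$. Hence
$$\mathbb E[t-\xi+K;\ \xi\in J(\mathbf x)]\le(t+K)\,\mathbb P[\xi\in J(\mathbf x)\cap[0,b]]+\mathbb P[\xi>b]\,\big(t-b+K-e(b)\big).$$
Let $w\to w^*$ within $Z_\pi$. The first term tends to $0$ by absolute continuity, and the second has a negative limit. Since $K$ was arbitrary, $\eta$ is not repairable at $\tau$.

*Failure of repair yields such a ray.* Take $\mathbf x_n\in P_\tau$ with $\mathbb E[\xi-t_n\mid\xi\in J_n]\to\infty$, where $t_n=t(\mathbf x_n)$ and $J_n=J(\mathbf x_n)$. This expectation is at most $e(t_n)$, so $t_n\to\infty$.

For large $n$ the expectation is positive. Hence, for each $\lambda\in(0,1)$,
$$(1-\lambda)\,t_n\,f(\lambda t_n)\,\big|J_n\cap[0,\lambda t_n]\big|\le\mathbb E[t_n-\xi;\ \xi\in J_n,\ \xi\le t_n]<\mathbb E[(\xi-t_n)^+].$$
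By (2), $|J_n\cap[0,\lambda t_n]|\to0$. A diagonal argument gives $\lambda_n\to1$ with $|J_n\cap[0,\lambda_nt_n]|\to0$.

The set $[0,\lambda_nt_n]\setminus J_n$ is a union of at most $r$ intervals, one for each $G_i$. Discard intervals contained in others, trim the overlaps, and shrink the remaining ones to closed intervals, losing measure at most $1/n$. For large $n$, this gives a chain $\pi_n$ and a point $w_n\in Z_{\pi_n}$ with first coordinate $\mathbf x_n$, such that
$$\mathrm{gap}(w_n)\to0,\qquad\mathrm{top}(w_n)/t_n\to1.$$
Pass to a subsequence on which $\pi_n=\pi$ is constant.

The linear function gap is non-negative on the closed polyhedron $\overline{Z_\pi}$ and has infimum $0$. So it vanishes at some $w_0\in\overline{Z_\pi}$.

The image of $\overline{Z_\pi}$ under the affine map $(\mathrm{gap},\mathrm{top},t)$ is a closed polyhedron. The images of the $w_n$, divided by $t_n\to\infty$, converge to $(0,1,1)$. So $(0,1,1)$ is a recession direction of the image. Every recession direction of an affine image of a polyhedron lifts to a recession direction of that polyhedron. The half-line from $w_0$ in the lifted direction is a covering ray with $\sigma(\eta)=0$. ∎

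## C Proof of Lemma 6

We may assume that $p\neq0$. Let
$$g(x_0,\dots,x_n)=x_0^4\,p(x_1/x_0,\dots,x_n/x_0)=\sum_Mg_M\,M$$
be its homogenization, and let $\|p\|=\sum_M|g_M|$. For a monomial $M=x_{i_1}\cdots x_{i_D}$ with $D\in\{4,5\}$, define
$$[M]=\frac1{\alpha(\alpha+1)\cdots(\alpha+D-1)}\sum_{A\subseteq\{1,\dots,D\}}(-1)^{|A|}\Big(1+\sum_{j\in A}x_{i_j}\Big)^{-\alpha}.$$
Applying the fundamental theorem of calculus $D$ times gives
$$[M]=M\int_{[0,1]^D}\Big(1+\sum_j\theta_jx_{i_j}\Big)^{-\alpha-D}d\theta .$$
Put $C=5(\alpha+5)$. On $X_\rho$, the integral lies between $1-Cx_0$ and $1$, and $Cx_0\le1/2$. Set
$$\Psi=\sum_Mg_M[M]+2C\|p\|\,[x_0^5].$$
The first sum differs from $g$ by at most $C\|p\|x_0^5$. The last term lies between $C\|p\|x_0^5$ and $2C\|p\|x_0^5$. Hence
$$g\le\Psi\le g+3C\|p\|x_0^5\quad\text{on }X_\rho.$$

If $p\ge0$ on $[0,1]^n$, then $\Psi\ge g\ge0$ on $X_\rho$. If $p(\mathbf a)<0$ for some $\mathbf a\in[0,1]^n$, then at the point $x_0\cdot(1,\mathbf a)$ we have $\Psi\le x_0^4\,(p(\mathbf a)+3C\|p\|x_0)$. This is negative for small $x_0>0$. ∎

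## D Membership in $\forall\mathbb R$ (Theorem 4)

For fixed rational $\alpha>1$, the functions $t\mapsto\mathbb P[\xi\le t]$ and $t\mapsto\mathbb E[\xi;\xi\le t]$ have semialgebraic graphs defined over $\mathbb Q$. We show that the negative instances form a problem in $\exists\mathbb R$.

*Constraint vectors.* Identify a linear map with its coefficient vector in $\mathbb R^q$, and fix $T$. Each instance of (C1)–(C3), for a given transition, state and nondeterministic value, has the form $\langle v,\eta\rangle\ge0$. Let $V$ be the set of these vectors $v$. Similarly, $\eta$ ranks $\tau$ exactly when $\langle u,\eta\rangle\ge1$ for all $u$ in a set $U_\tau$.

Both sets have existential definitions of polynomial size. The only case that needs comment is (C3) at a sampling transition. There $v$ is a polynomial expression in $\mathbf x$, $\mathbb P[\xi\in J(\mathbf x)]$ and $\mathbb E[\xi;\xi\in J(\mathbf x)]$.

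Each guard inequality at the target contributes at most one boundary point of $J(\mathbf x)$, and that point is affine in $\mathbf x$. Sort these points with a sorting network. Test one point of each resulting open interval for membership in $J(\mathbf x)$, and add up the corresponding increments of the two semialgebraic functions. The boundary points themselves have probability $0$. Quantifying existentially over all intermediate values gives the formula.

*Duality.* For $\tau\in T$, let $\Gamma_\tau\subseteq\mathbb R^{q+1}$ be the convex cone generated by $(V\times\{0\})\cup(U_\tau\times\{-1\})$. Its dual cone consists of the pairs $(\eta,\varepsilon)$ such that $\eta$ is a $T$-component whose expected decrease along $\tau$ is always at least $\varepsilon$.

Thus $\tau\notin R(T)$ if and only if $\varepsilon\le0$ on the dual cone. By the bipolar theorem, this holds if and only if the distance $\rho_\tau$ from $(0,-1)$ to $\Gamma_\tau$ is zero. By Carathéodory's theorem, $q+1$ generators suffice for each point of $\Gamma_\tau$. So the statement $\rho_\tau<\delta$ is expressed by an existential formula $\varphi_\tau(\delta)$ of polynomial size and bounded degree.

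*Removing the limit.* We use the standard device of doubly exponentially small constants (see [10, 11]). By quantifier elimination [3, Theorem 14.16], an existential formula of size $n$ and bounded degree, with one free variable, has a quantifier-free equivalent whose integer coefficients have $2^{n^{O(1)}}$ bits.

The boundary point $\rho_\tau$ of the set defined by $\varphi_\tau$ is a root of a non-zero polynomial in that equivalent. By Cauchy's root bound, either $\rho_\tau=0$ or $\rho_\tau>2^{-2^k}$, where $k$ is polynomial in the input size. Therefore $R(T)=\emptyset$ is equivalent to
$$\exists\delta_0,\dots,\delta_k:\quad2\delta_0=1\ \wedge\ \bigwedge_{i<k}\delta_{i+1}=\delta_i^2\ \wedge\ \bigwedge_{\tau\in T}\varphi_\tau(\delta_k).$$

Finally, the set $T$ can be represented in all these formulas by existentially quantified 0/1 variables, at least one of which equals 1. By Lemma 1, the resulting sentence is true exactly when no LinGLexRSM map exists. ∎
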